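\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\G{{\mathcal G}}
\def\good{{\mathcal E}_{\mathrm{good}}}
\def\bad{{\mathcal E}_{\mathrm{bad}}}
\newcommand{\Binom}{\operatorname{Binomial}}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Local Recovery in Labeled Block Models\\ without Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the labeled stochastic block model, one observes a sparse random graph with
$k$ hidden clusters, along with the labels of a fraction $p$ of its nodes.
Kanade, Mossel and Schramm proved that when $k$ is large in terms of $p$, a
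local algorithm recovers a constant fraction of the labels, even below the
Kesten--Stigum bound. The constant does not depend on $p$. Their proof couples
the graph with a Galton--Watson tree and uses the limit theory of supercritical
branching processes.

We give a short, self-contained proof that stays in the graph. It explores each
cluster starting from its revealed nodes, and reaches the node to be labeled
only at the last step. Every set in this exploration has linear size, so the
weak law of large numbers controls it. The rest is a first moment count of
paths. The algorithm is unchanged, and the constants are explicit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The stochastic block model~\cite{HLL} is a standard test case for graph
clustering. In its sparse symmetric form, $n$ nodes receive random labels from
$\{1,\ldots,k\}$, and two nodes are joined with probability $a/n$ if their
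labels agree and $b/n$ otherwise. The task is to estimate the labels better
than by guessing.

Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that the
threshold for efficient recovery is the Kesten--Stigum bound,
$(a-b)^2 = k(a+(k-1)b)$. For $k=2$, this was confirmed by Mossel, Neeman and
Sly~\cite{MNS1,MNS2} and by Massouli\'e~\cite{Massoulie}. Abbe and
Sandon~\cite{AS} gave an efficient algorithm above the bound for every fixed
$k$.

\subsection{The labeled model with many clusters}

Suppose now that each label is revealed with a small probability $p$; see
\cite{DKMZ,ZMZ,CLR} for work on this model. Kanade, Mossel and
Schramm~\cite{KMS} showed that if $k$ is large in terms of $p$, then a local
algorithm succeeds as soon as $(a-b)/k$ is bounded above $1$. This includes
parameters far below the Kesten--Stigum bound. To label a node $v$, their
algorithm looks for two \emph{witnesses}: revealed nodes with equal labels that
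lie at distance $r$ from $v$ in different branches of its neighborhood. Earlier
results on trees with large alphabets, due to Mossel~\cite{Mossel} and to
Mossel and Steel~\cite{MS}, also rest on the fact that labels rarely repeat by
accident.

\subsection{Why a small number of labels is enough}

The main difficulty is to show that the true label has two witnesses with a
probability that does not vanish as $p\to0$. The proof in~\cite{KMS} first
replaces the neighborhood of $v$ by a Galton--Watson tree, using a coupling
from~\cite{MNS1}. It then truncates the offspring distribution, percolates the
tree, and applies the theorem that the martingale limit of a supercritical
branching process is nondegenerate~\cite{AN}.

The closest later work we know is that of Lee~\cite{Lee} on robust
reconstruction on trees. For a continuum of labels, Lee computes the limiting
probability of two witnesses by iterating the offspring generating function
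\cite[Lemmas 2.3 and 2.8]{Lee}. This trades the martingale for the extinction
criterion. To obtain the theorem of~\cite{KMS} from it, one must still pass to
finitely many labels and couple the tree with the graph.

Both arguments start at a single node. The first generations are then small,
and their fluctuations are what the theory of branching processes is needed
for. This suggests a question.

\medskip
\begin{question}
Can the witnesses be found in the graph itself, by an exploration in which no
generation is small?
\end{question}

\subsection{Our results}

We show that they can, and obtain a new proof of the main theorem
of~\cite{KMS}.

\medskip
\begin{theorem}[Informal version]
Let $a-b=(1+\delta)k$ with $\delta>0$, and let
$\epsilon=\delta^4/(128(1+\delta)^4)$. For every $p>0$, if $k$ is large in terms
of $b$, $\delta$ and $p$, then the local algorithm of~\cite{KMS} labels a random
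node correctly with probability at least $\frac1k+\epsilon$.
\end{theorem}

The idea is to explore in the opposite direction. However small $p$ is, the
revealed nodes of a cluster form a set of linear size. We grow layers from this
set until one of them contains a fraction of the cluster that depends only on
$\delta$. A node with two neighbors in that layer has two witnesses. The proof
uses the weak law of large numbers for binomial variables, Markov's inequality
and the union bound. It relies on none of the results cited above.

The algorithm, and the idea of excluding wrong labels by a union bound, are due
to~\cite{KMS}. Exposing a random graph layer by layer is classical: it is the
Reed--Frost epidemic~\cite{BM}, and it is the usual way to study
diameters~\cite[Chapter 10]{Bollobas}. The count of short cycles below is
folklore. Our contribution is to observe that starting the exposure from the
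revealed nodes makes the coupling, the truncation and the branching process
unnecessary.

The complete proof is in Section~\ref{sec:many}. Appendix~\ref{sec:variations}
gives three extensions, none of which is needed for the theorem.

\subsection*{Open Problems}

For fixed $b$ and $\delta$, our proof needs a number of clusters that is
polynomial in $1/p$. We do not know the best exponent; see
\cite[Example 1.9]{Lee} for a bound on trees. We have not optimized $\epsilon$
either. For small $\delta$ it has order $\delta^4$, whereas the limit in
\cite[Lemma 2.8]{Lee} has order $\delta^2$ on Poisson trees. Does an equally
short argument in the graph give the latter order?

\setcounter{theorem}{0}

\section{Model}
\label{sec:model}

\noindent{\bf Labeled Block Model}: Let $a>b\ge0$ and $0<p\le1$. A sample
$(G,\sigma,R)\sim\G(n,k,a,b,p)$ is drawn as follows. The labels $\sigma_u$,
$u\in[n]$, are independent and uniform in $[k]$. Given the labels, the pairs of
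nodes become edges of $G$ independently, with probability $a/n$ for equal labels
and $b/n$ for unequal ones. Each node joins the revealed set $R$ with
probability $p$, independently of everything else. An algorithm sees
$(G,R,\sigma_R)$.

\noindent{\bf Notation}: We write
\[
N=\frac nk \qquad\text{and}\qquad d=\frac{a+(k-1)b}{k}
\]
for the mean cluster size and the limiting mean degree. The subgraph induced by
the nodes within distance $r$ of $v$ is $G_r(v)$. Paths do not repeat nodes, and
the length of a path is its number of edges. Limits are taken as $n\to\infty$
with the other parameters fixed, and \emph{a.a.s.} means with probability
$1-o(1)$.

\section{Recovery with many clusters}
\label{sec:many}

We first restate the algorithm of~\cite{KMS}. Its output may be arbitrary if
$G_r(v)$ is not a tree or if $L$ is empty. A node counts as one of its own
descendants.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
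\begin{algorithm}[\cite{KMS}]\label{alg:main}
\mbox{}

\noindent{\bf Input:} $(G,R,\sigma_R)$, a radius $r$ and a degree bound $D$.
\medskip

Revealed nodes keep their labels. For every other node $v$:
\begin{enumerate}
\item View $G_r(v)$ as a tree rooted at $v$.
\item Remove each node of degree greater than $D$, along with its descendants.
\item Put a label $l$ in the list $L$ if two different children of $v$ each have
a remaining descendant at depth $r$ that is revealed and has label $l$.
\item Give $v$ a uniformly random label from $L$.
\end{enumerate}
\end{algorithm}
\end{minipage}}
\end{center}

The following is Theorem 1 of~\cite{KMS}, with explicit constants and without
its assumption that $b>1$.

\medskip
\begin{theorem}\label{thm:main}
Fix $b\ge0$, $\delta>0$ and $0<p\le1$. Let $a=b+(1+\delta)k$, so that
$d=b+1+\delta$, and set
\[
\beta=\frac{\delta}{2(1+\delta)},\qquad \epsilon=\frac{\beta^4}{8}.
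\]
Take any integer $r\ge1$ with $(1-\beta)^r\le p$, and any
$D\ge(r+1)d^{r+1}/\epsilon$, possibly $D=\infty$. If
\[
k\ \ge\ k^*=\frac{1+p^2d^{2r}}{\epsilon},
\]
then for all large $n$, Algorithm~\ref{alg:main} labels a random node of
$\G(n,k,a,b,p)$ correctly with probability at least $\frac1k+\epsilon$. In
particular, when $b>\delta(1+\delta)$, recovery is possible although
$(a-b)^2<k(a+(k-1)b)$.
\end{theorem}

By symmetry it suffices to treat a fixed node $v$. Here is the plan. Inside the
cluster of $v$, a small set of linear size has about $1+\delta$ times as many
neighbors as members. We ask only for growth by the smaller factor
$1/(1-\beta)$, and can sustain this until a layer has size $\beta^2N$. The value
of $p$ determines how many steps this takes, but not the size of the last layer.
This gives witnesses for the true label (Lemma~\ref{lem:layers}). Counting paths
then bounds every way in which the algorithm can still fail
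(Lemma~\ref{lem:paths}).

Let $\good$ be the event that two paths of length $r$ leave $v$ by different
edges and end at revealed nodes with label $\sigma_v$.

\medskip
\begin{lemma}\label{lem:layers}
If $a\ge(1+\delta)k$ and $(1-\beta)^r\le p$, then
$\liminf_{n}\Pr[\good]>3\epsilon$.
\end{lemma}

\begin{proof}
Let $C=\{u\ne v:\sigma_u=\sigma_v\}$, and let $s_j=\beta^2(1-\beta)^{j-1}$ for
$j\ge1$. Since $\beta<\frac12$, we have $s_r<p$. Also,
$\sum_{j\ge2}s_j=\beta-\beta^2$. We show that a.a.s.\ one can choose disjoint
sets $S_r,S_{r-1},\ldots,S_1\subseteq C$, in this order, such that
\[
S_r\subseteq R,\qquad |S_j|=\lceil s_jN\rceil,\qquad
\text{every node of $S_{j-1}$ has a neighbor in $S_j$.}
\]

By the law of large numbers, a.a.s.\ $|C|\ge(1-\beta^2)N+r$ and
$|C\cap R|\ge\lceil s_rN\rceil$. Fix $\sigma$ and $R$ with these properties, and
let $S_r$ consist of the first $\lceil s_rN\rceil$ nodes of $C\cap R$.

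Suppose that $S_r,\ldots,S_j$ have been chosen, where $j\ge2$, and that we have
examined only pairs of nodes of $C$ that meet $S_{j+1}\cup\cdots\cup S_r$. The
layers use at most $(\beta-\beta^2)N+r$ nodes, so the set $U$ of unused nodes of
$C$ has size at least $(1-\beta)N$. Now examine the pairs between $S_j$ and $U$,
all of which are new. Each node of $U$ independently has a neighbor in $S_j$
with probability $1-(1-a/n)^{|S_j|}\ge q_j$, where $q_j=1-e^{-(1+\delta)s_j}$.
Using $1-e^{-x}>\frac{x}{1+x}$ for $x>0$, together with
$\frac1{1+\delta}=1-2\beta$ and $s_j\le\beta^2$, we get
\begin{equation}\label{eq:growth}
q_j\ >\ \frac{s_j}{1-2\beta+s_j}\ \ge\ \frac{s_j}{(1-\beta)^2}.
\end{equation}
Thus $(1-\beta)q_j>s_{j-1}$. By the law of large numbers, a.a.s.\ at least
$\lceil s_{j-1}N\rceil$ nodes of $U$ have a neighbor in $S_j$. Let $S_{j-1}$
consist of the first $\lceil s_{j-1}N\rceil$ of them. As $r$ is fixed, a.a.s.\
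all the steps succeed.

Every node of $S_1$ starts a path through $S_1,\ldots,S_r$, so $\good$ holds if
$v$ has two neighbors in $S_1$. No pair containing $v$ has been examined, and
$a/n\ge1/N$. The number of these neighbors therefore dominates a
$\Binom(\lceil\beta^2N\rceil,1/N)$ variable. That variable equals $2$ with
probability tending to
$\frac12e^{-\beta^2}\beta^4>\frac38\beta^4=3\epsilon$.
\end{proof}

Let $\bad$ be the event that two paths of length $r$ from $v$, disjoint except
for $v$, end at revealed nodes that share a label other than $\sigma_v$.

\medskip
\begin{lemma}\label{lem:paths}
If $d\ge1$ and $k\ge2$, then:
\begin{enumerate}
\item[(a)] $G_r(v)$ is a.a.s.\ a tree;
\item[(b)] with probability at least $1-(r+1)d^{r+1}/D$, every node of $G_r(v)$
has degree at most $D$ in $G$;
\item[(c)] $\Pr[\bad]\le p^2d^{2r}/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v,u_1,\ldots,u_\ell$ be distinct nodes, and expose their labels and the
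edges between consecutive nodes in order. Each new label is uniform, so each new
edge is present with probability $d/n$, whatever came before. Hence
\begin{equation}\label{eq:path}
\Pr[\,v,u_1,\ldots,u_\ell\text{ is a path}\mid\sigma_v\,]=(d/n)^\ell,
\end{equation}
and the expected number of paths of length $\ell$ from $v$ is at most $d^\ell$.

(a) Suppose $G_r(v)$ has an edge outside a breadth-first search tree. Follow the
tree from $v$ to the cycle that this edge closes, and go around the cycle,
omitting the last edge. This gives a path of length $\ell\le2r$ whose last node
has an additional edge to an earlier node. Given the path and the labels, such
an edge exists with probability at most $\ell a/n$. The total probability is at
most $\sum_{\ell\le2r}d^\ell\ell a/n=o(1)$.

(b) If a node of $G_r(v)$ has degree greater than $D$, then more than $D$ paths
with lengths in $\{1,\ldots,r+1\}$ start at $v$. The expected number of such
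paths is at most $(r+1)d^{r+1}$. Apply Markov's inequality.

(c) Condition on $\sigma_v$. The other $k-1$ labels are symmetric. So
by~\eqref{eq:path}, a given sequence $v,u_1,\ldots,u_r$ is a path ending at a
revealed node with a given label $l\ne\sigma_v$ with probability at most
$p(d/n)^r/(k-1)$. For two sequences that share only $v$, these events are
independent. Summing over $l$ and over unordered pairs of sequences gives
\[
\Pr[\bad]\ \le\ (k-1)\cdot\frac{n^{2r}}{2}\cdot
\left(\frac{p(d/n)^r}{k-1}\right)^2
\ =\ \frac{p^2d^{2r}}{2(k-1)}\ \le\ \frac{p^2d^{2r}}{k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $G_r(v)$ is a tree and none of its nodes has degree greater than $D$.
Then nothing is removed, and two paths of length $r$ that leave $v$ by different
edges end at depth $r$ in different branches. So $\good$ puts $\sigma_v$ in $L$,
and any other label in $L$ would imply $\bad$. By the two lemmas and the choice
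of $D$ and $k$, for all large $n$,
\[
\Pr\big[L=\{\sigma_v\}\big]\ \ge\
3\epsilon-\frac{(r+1)d^{r+1}}{D}-\frac{p^2d^{2r}}{k}
\ \ge\ 3\epsilon-\epsilon-\Big(\epsilon-\frac1k\Big)\ =\ \frac1k+\epsilon.
\]
Here the strict inequality in Lemma~\ref{lem:layers} absorbs the $o(1)$ from
Lemma~\ref{lem:paths}(a). Finally, $(a-b)^2<k(a+(k-1)b)$ reads
$(1+\delta)^2<b+1+\delta$, which is $b>\delta(1+\delta)$.
\end{proof}

\medskip
\begin{remark}
None of the events above depends on whether $v\in R$. For $p<1$, the same bound
therefore holds conditionally on $v$ being unrevealed.
\end{remark}

\appendix

\section{Three Extensions}
\label{sec:variations}

Throughout, $b$, $\delta$ and $p$ are fixed, and $\beta$, $\epsilon$ and $r$ are
as in Theorem~\ref{thm:main}.

\subsection{Noisy labels}

Suppose that $R$ is hidden. Nodes in $R$ report their true labels, and the other
nodes report independent uniform labels. Kanade, Mossel and Schramm asked
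whether their theorem holds in this model. On trees, a positive answer is
contained in the more general results of Lee~\cite{Lee}. Our proof gives it for
the graph.

\medskip
\begin{proposition}
Run steps 1--4 of Algorithm~\ref{alg:main} at every node, treating all reports
as revealed labels. Then Theorem~\ref{thm:main} holds with
$k^*=(1+d^{2r})/\epsilon$.
\end{proposition}

\begin{proof}
The paths of Lemma~\ref{lem:layers} end in $R$, so their ends report $\sigma_v$.
Given $\sigma_v$, the reports are symmetric in the other $k-1$ labels. Hence the
proof of Lemma~\ref{lem:paths}(c) applies to the reports, with $1$ in place of
$p$. Nothing else changes.
\end{proof}

\subsection{Denser clusters}

The informal statement in~\cite{KMS} has an inequality in place of
$a-b=(1+\delta)k$. One lower bound on $k$ serves all such $a$.

\medskip
\begin{proposition}
If $k$ is large in terms of $b$, $\delta$ and $p$, then for every
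$a\ge b+(1+\delta)k$ and all large $n$, Algorithm~\ref{alg:main} with $D=\infty$
and a suitable radius succeeds with probability at least $\frac1k+\epsilon$.
\end{proposition}

\begin{proof}
If $a/k\le1/p$, then $d\le b+1/p$, and the proof of Theorem~\ref{thm:main}
applies once $k\ge(1+p^2(b+1/p)^{2r})/\epsilon$. Otherwise use radius $1$. The
number of revealed neighbors of $v$ with label $\sigma_v$ dominates a
$\Binom(n-1,1/n)$ variable, which is at least $2$ with probability tending to
$1-2/e>\frac14$. Two neighbors of $v$ share a wrong label with probability at
most $kn^2(b/(kn))^2=b^2/k$, and $G_1(v)$ is a.a.s.\ a tree. Since
$\epsilon<\frac18$, it suffices that $k\ge8(1+b^2)$.
\end{proof}

\subsection{Smaller degree bounds}

The theorem in~\cite{KMS} leaves $D$ unspecified, and Theorem~\ref{thm:main}
shows that the pruning step can be dropped altogether. Their proof uses a finite
$D$ that does not depend on $p$. Such a choice is also available here.

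\medskip
\begin{proposition}
There is $D_0=D_0(b,\delta)$ such that Theorem~\ref{thm:main} holds for every
$D\ge D_0$.
\end{proposition}

\begin{proof}
Let $D_0=3K+1$, where $K$ is large in terms of $b$ and $\delta$. Pruning only
shrinks $L$. So it suffices to prove Lemma~\ref{lem:layers} with the added
requirement that all nodes on the two paths have degree at most $D_0$. We keep
the notation of that proof. Since $q_j/s_j\ge q_1/s_1$,
inequality~\eqref{eq:growth} for $j=1$ gives $\gamma=\gamma(\delta)>0$ with
$(1-\beta)q_j\ge(1+\gamma)s_{j-1}$ for all $j\ge2$. We may assume
$|C|=(1+o(1))N$. Then a.a.s.\ the degrees in $G-v$ of the nodes of $C$ sum to at
most $2dN$.

In the step from $S_j$ to $S_{j-1}$, let $W=S_{j+1}\cup\cdots\cup S_r$, and
examine all remaining pairs of $G-v$ that meet $S_j$. For $u\in S_j$, let $Y_u$
count its neighbors outside $W\cup\{v\}$, and call $u$ \emph{heavy} if $Y_u>K$.
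Admit a node of $U$ to $S_{j-1}$ only if it has (i) at most $K$ neighbors in
$W$, (ii) between $1$ and $K$ neighbors in $S_j$, and (iii) no heavy neighbor in
$S_j$.

Condition (i) is decided by earlier steps and excludes at most $2dN/K$ nodes. By
Markov's inequality and $a/n\le d/N$, each other node of $U$ independently
satisfies (ii) with probability at least $q_j-2ds_j/K$. Condition (iii) excludes
at most $\sum_uY_u^2/K$ nodes. Each $Y_u$ is a sum of independent indicators
with total mean at most $d+o(1)$, so $\E Y_u^2\le2d^2$ and $\E Y_u^4=O(1)$. Two
of these sums share just one indicator, so their squares have covariance
$O(a/n)$. By Chebyshev's inequality, a.a.s.\ $\sum_uY_u^2\le3d^2s_jN$. As
$q_j\le ds_j$ and $s_j\le s_{j-1}$, the number of admissible nodes is a.a.s.\ at
least
\[
\left[\Big(1-\beta-\frac{2d}{K}\Big)\Big(q_j-\frac{2ds_j}{K}\Big)
-\frac{3d^2s_j}{K}-o(1)\right]N
\ \ge\ \Big(1+\gamma-\frac{7d^2}{K}-o(1)\Big)s_{j-1}N.
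\]
For large $K$, all the steps therefore succeed a.a.s.

By (i) and (ii), a node of $S_j$ has at most $2K$ neighbors in earlier layers.
Unless it is heavy, its degree is at most $3K+1$. By (iii), each node of $S_1$
starts a path through $S_1,\ldots,S_r$ whose later nodes are not heavy. Before
examining the pairs at $v$, discard from $S_1$ the at most $2dN/K$ nodes of
degree greater than $K$ in $G-v$, and put $x=\beta^2-2d/K$. With probability at
least $\frac12e^{-x}x^2-d/K-o(1)$, the node $v$ has degree at most $K$ and has
two neighbors in what remains of $S_1$. For large $K$, this exceeds $3\epsilon$.
\end{proof}

\end{document}
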